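\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pe}{\mathbb{P}_e^{\mathrm{MAP}}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bU}{\mathbf{U}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks
\begin{document}
\title{MAP Thresholds of Reed--Muller-Type and Polar Codes\\ with Arbitrary Binary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

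\begin{abstract}
Give a real score to each row of an invertible binary $\ell\times\ell$ kernel, and span a code of fixed rate by the rows of its $n$th Kronecker power that have the largest total score. Reed--Muller codes arise in this way from Ar{\i}kan's kernel. For every kernel, every nonconstant choice of scores and every binary-input memoryless symmetric (BMS) channel, we determine the limiting equivocation and the block-MAP threshold of these codes. The answer is expressed through the scores of the shortened kernels. The codes achieve capacity under bit-MAP decoding if no shortening raises the mean score, and otherwise they fail at every positive rate on every noisy channel. They achieve capacity on all BMS channels under block-MAP decoding if and only if, in addition, every shortening that preserves the mean also preserves the variance. No symmetry of the kernel is assumed.

We also express, as a limit, the equivocation of a fixed-rate polar code with any polarizing kernel when it is used away from its design channel. If the first condition fails, no reduction of the rate allows decoding on a channel of smaller capacity. If it holds and the rate is below $1/(2\ln2)$ times the design capacity, the bit error probability vanishes on every BMS channel whose capacity exceeds the rate. Under both conditions the block error probability vanishes as well, once a vanishing fraction of the rows is changed.
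\end{abstract}

\section{Introduction}
\subsection{Codes from a Kernel}
\IEEEPARstart{R}{eed--Muller} (RM) codes and the polar codes of Ar{\i}kan~\cite{Ari09} are spanned by rows of the Kronecker powers of $\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]$, and both families achieve the capacity of binary-input memoryless symmetric (BMS) channels. For polar codes we know exactly which other matrices can take the place of this one. They are the \emph{polarizing} matrices, that is, the invertible matrices that no column permutation makes upper triangular~\cite{KSU}. This paper answers the corresponding question for the RM construction.

A \emph{kernel} is an invertible binary $\ell\times\ell$ matrix $G$ with $\ell\ge2$. Its rows $g_i$ and its columns are indexed by $[\ell]=\{0,\dots,\ell-1\}$. The rows of $G^{\otimes n}$ are the vectors $g_b=g_{b_1}\otimes\dots\otimes g_{b_n}$, $b\in[\ell]^n$, of length $N=\ell^n$. For $\cI\subseteq[\ell]^n$ we put $C(\cI)=\spn\{g_b:b\in\cI\}$. The partial distance $D_i$ is the Hamming distance from $g_i$ to the span of $g_{i+1},\dots,g_{\ell-1}$.

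Let $W$ be a BMS channel with capacity $I(W)$ and Bhattacharyya parameter $Z(W)$. If $X$ is uniform on a linear code $C$ and $Y$ is the channel output, we write
\[
\sI(C;W)=I(X;Y),\qquad \sH(C;W)=H(X|Y)=\dim C-\sI(C;W).
\]
The second quantity is the \emph{equivocation}. The block error probability of maximum a-posteriori (MAP) decoding is $\Pe(C;W)$. The \emph{bit error probability} is that of bitwise MAP decoding, averaged over the coordinates. We omit $W$ when it is clear.

\subsection{Two Ways of Selecting Rows}
The polar rule starts from a design channel $W_0$. Channel polarization attaches to each index $b$ a synthetic channel $W_0^b=(\cdots(W_0^{b_1})\cdots)^{b_n}$. The polar code of rate $R$ is $C(\cI)$, where $\cI$ consists of $\lfloor NR\rfloor$ indices with the smallest $Z(W_0^b)$. We omit the customary digit reversal, which only permutes the coordinates.

The second rule does not involve a channel. Fix real \emph{scores} $a_0,\dots,a_{\ell-1}$, not all equal, with mean $E$ and variance $V>0$. For $x\in\mathbb{R}^\ell$, a word $b$ and a set $T\subseteq[\ell]$, write $x[b]=\sum_i x_{b_i}$ and $x(T)=\sum_{v\in T}x_v$. The \emph{RM-type codes} of $(G,a)$ are
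\[
K_n(s)=\spn\{g_b:\ b\in[\ell]^n,\ a[b]\ge s\}.
\]
Let $Q$ be the standard Gaussian tail function. By the central limit theorem, the rate of $K_n(s_n)$ tends to $R\in(0,1)$ exactly when
\begin{equation}\label{eq:sn}
s_n=nE+t\sqrt n+o(\sqrt n),\qquad t=\sqrt V\,Q^{-1}(R).
\end{equation}
If $a_i$ is the logarithm of the weight of $g_i$, the rule selects the heaviest rows. The \emph{partial-distance scores} are $a_i=\log_\ell D_i$. They are nonconstant for a polarizing kernel, and their mean and variance are the exponent and the second exponent of $G$.

\subsection{Problem Formulation and Relevant Work}\label{sec:problem}
The two rules are linked by the following result of Hassani, Mori, Tanaka and Urbanke, which refines~\cite{AT09,KSU}.
\begin{theorem}[\cite{HMTU}]\label{thm:HMTU}
Let $G$ be polarizing, with partial-distance scores, and let $0<R<I(W_0)<1$. If $s_n=nE+\sqrt{nV}\,Q^{-1}(R/I(W_0))+o(\sqrt n)$, then the fraction of indices $b\in[\ell]^n$ with $Z(W_0^b)\le2^{-\ell^{s_n}}$ tends to $R$.
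\end{theorem}

Those authors observed that only $O(\log n)$ digits of $b$ have to be chosen with the channel in mind, and that the remaining digits can be chosen by their score. In our notation, fix $0<\beta<E$, put $m=\lceil(2/\beta)\log_\ell n\rceil$, and define the \emph{two-part code}
\begin{equation}\label{eq:twopart}
\widetilde C_n=P_m\otimes K_{n-m},\qquad P_m=\spn\bigl\{g_b:\ b\in[\ell]^m,\ Z(W_0^b)\le2^{-\ell^{\beta m}}\bigr\}.
\end{equation}
Here $K_{n-m}$ is an RM-type code with partial-distance scores and limiting rate $R/I(W_0)$. The rate of $P_m$ tends to $I(W_0)$~\cite{KSU}. Thus a polar code spends essentially all of its back-off from capacity on an RM-type code of its own kernel. We ask how good that code is, and what the back-off buys under MAP decoding.

Much is known for $\ell=2$. RM codes achieve capacity on the binary erasure channel (BEC)~\cite{KKMPSU}, and on all BMS channels under bit~\cite{RP} and block~\cite{AS} decoding. Products of RM codes are treated in~\cite{PR,ASS}, and pairs of RM codes on a multiple-access channel in~\cite{ASAU}. Simulations in~\cite{MHU} show that polar codes designed for a better channel perform well under MAP decoding. For larger kernels, Berman codes~\cite{NK} and BiD codes~\cite{BiD} were shown to achieve the capacity of the BEC under bit decoding by means of their automorphism groups. A general kernel provides no transitive group, and different coordinates of its codes can be protected very differently. The following quantities measure this effect. For a code $C$ and a set $T$ of coordinates, let $C_T$ be the subcode supported in $T$.

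\begin{definition}[Shortened Exponents]\label{def:short}
For $T\subseteq[\ell]$, let $A_T$ be the multiset of $|T|$ real numbers such that, for every $s$, exactly $\dim K_1(s)_T$ of them are at least $s$. Let $\Sigma(T)$ be their sum. For $T\ne\emptyset$, let $E_T$ and $V_T$ be their mean and variance.

The pair $(G,a)$ is \emph{balanced} if $E_T\le E$ for all nonempty $T$. In that case a nonempty $T$ is \emph{tight} if $E_T=E$, and the pair is \emph{strongly balanced} if $V_T=V$ for every tight $T$. The \emph{imbalance} of $(G,a)$ is
\[
V_0=\min_{x\in\cB}\frac1\ell\sum_v(x_v-E)^2,\qquad
\cB=\bigl\{x\in\mathbb{R}^\ell:\ x([\ell])=\ell E,\ \ x(T)\ge\Sigma(T)\text{ for all }T\bigr\}.
\]
\end{definition}

The multiset $A_T$ lists the scores that survive when the kernel is shortened to the columns in $T$. The set $[\ell]$ is tight for every balanced pair, and $V_0=0$ exactly for balanced pairs. Lemma~\ref{lem:pivot} shows that $\cB$ contains a rearrangement of the scores, so $V_0\le V$.

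Our proof builds on several earlier ideas. Estimating one bit from many shorter codes of nearly the same rate goes back to~\cite{RP,AS}. Finner's inequality is used to combine such estimates in~\cite{Yet}. Decoding one linear function of the inputs at a time appears, for two users, in~\cite{ASAU}. Balance is a semistability condition of the kind known for filtered vector spaces~\cite{FW} and for codes~\cite{Ran}. We add a supply of shorter codes that exists for every kernel, a successive decoder that needs no transitivity, and a construction of random information sets that yields the exact limits.

Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:select} applies them to particular kernels and selection rules. Logarithms are binary unless a base is shown.

\section{Main Results}\label{sec:main}
Let $\Gamma$ be a standard Gaussian variable. For $R\in(0,1)$, define the \emph{local rate}
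\begin{equation}\label{eq:Theta}
\Theta_R=Q\left(\frac{\sqrt V\,Q^{-1}(R)-\sqrt{V_0}\,\Gamma}{\sqrt{V-V_0}}\right).
\end{equation}
When the denominator is zero, $Q(y/0)$ means the indicator of $y\le0$. For $\lambda\in(0,1)$, define
\begin{equation}\label{eq:Rstar}
R^*(\lambda)=\begin{cases}\displaystyle\min_{T\text{ tight}}Q\Bigl(\sqrt{V_T/V}\;Q^{-1}(\lambda)\Bigr),&(G,a)\text{ balanced},\\[2mm]0,&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:RM}
Let $G$ be any kernel with nonconstant scores $a$, and let $W$ be a BMS channel with $0<I(W)<1$. Let $K_n=K_n(s_n)$ have rate tending to $R\in(0,1)$.
\begin{enumerate}
\item The equivocation satisfies
\[
\lim_{n\to\infty}\frac1N\,\sH(K_n;W)=\EE\bigl[\max\{\Theta_R-I(W),0\}\bigr].
\]
\item $\Pe(K_n;W)$ tends to $0$ if $R<R^*(I(W))$, and to $1$ if $R>R^*(I(W))$.
\item If $G$ is polarizing, the scores are the partial-distance scores, and $R<R^*(I(W))$, then
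\[
\log_\ell\bigl(-\log\Pe(K_n;W)\bigr)\ge nE+\sqrt{nV}\,Q^{-1}(R)+o(\sqrt n).
\]
Equality holds if $D_0\le\dots\le D_{\ell-1}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cap}
If $(G,a)$ is balanced, the bit error probability of $K_n$ tends to $0$ whenever $R<I(W)$. Otherwise it stays bounded away from $0$ for every $R>0$ and every $W$ with $I(W)<1$. The codes achieve capacity on all BMS channels under block-MAP decoding if and only if $(G,a)$ is strongly balanced.
\end{corollary}

\emph{Discussion:} Each criterion is a check over the $2^\ell$ sets of columns. The variance $V$ splits into a part $V-V_0$ that is averaged out at each coordinate, and a part $V_0$ that makes the rate vary from one coordinate to another. If $V_0>0$, a positive fraction of the coordinates have a local rate close to $1$, however small $R$ is. Bit and block thresholds can also differ. Section~\ref{sec:select} exhibits a $5\times5$ kernel that achieves capacity under bit decoding and has block threshold $Q(\sqrt{5/4}\,Q^{-1}(I(W)))<I(W)$ when $I(W)<1/2$. Part 3 has $Q^{-1}(R)$ where Theorem~\ref{thm:HMTU} has the smaller quantity $Q^{-1}(R/I(W_0))$.

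To treat polar codes, define for a nonzero linear code $P$ of length $M$ and for $r\in[0,1]$
\begin{equation}\label{eq:psi}
\psi_P(r)=\frac1M\max_{U\subseteq P}\bigl\{r\dim U-\sI(U;W)\bigr\},\qquad
\lambda_P=\min_{0\ne U\subseteq P}\frac{\sI(U;W)}{\dim U},
\end{equation}
where $U$ ranges over linear subcodes. The function $\psi_P$ is nonnegative, nondecreasing and $1$-Lipschitz, and it vanishes exactly on $[0,\lambda_P]$.

\begin{theorem}\label{thm:polar}
Let $G$ be polarizing, with partial-distance scores. Let $C_n$ be the polar code of rate $R$ designed for a BMS channel $W_0$, where $0<R<I(W_0)<1$. Let $\widetilde C_n$ be the two-part code~\eqref{eq:twopart}, and let $W$ be any BMS channel.
\begin{enumerate}
\item The row sets of $C_n$ and $\widetilde C_n$ differ in $o(N)$ indices. The limit $\Psi=\lim_{m\to\infty}\psi_{P_m}$ exists, and
\[
\lim_{n\to\infty}\frac1N\,\sH(C_n;W)=\EE\bigl[\Psi(\Theta_{R/I(W_0)})\bigr].
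\]
\item Suppose that $G$ is not balanced. Then this limit is zero if and only if $\Psi(1)=0$, a condition that does not involve $R$. If $I(W)<I(W_0)$, the bit error probability of $C_n$ stays bounded away from $0$ and $\Pe(\widetilde C_n;W)\to1$.
\item Suppose that $G$ is balanced, that $R<I(W)$, and that either
\begin{itemize}
\item[(i)] $R<I(W_0)/(2\ln2)$, or
\item[(ii)] $W$ is obtained from $W_0$ by erasing outputs independently.
\end{itemize}
Then the bit error probability of $C_n$ on $W$ tends to $0$. If $G$ is strongly balanced, then also $\Pe(\widetilde C_n;W)\to0$.
\end{enumerate}
\end{theorem}

\emph{Discussion:} Since $1/(2\ln2)>0.72$, a polar code with a balanced kernel that runs at up to $72\%$ of its design capacity is universal under bit-MAP decoding: it works on every BMS channel whose capacity exceeds its rate. With an unbalanced kernel, the same back-off does not compensate for any loss of capacity. Both behaviors occur among kernels with identical partial distances, so Theorem~\ref{thm:HMTU} cannot distinguish them. Three limitations should be kept in mind. We have no closed form for $\Psi$ in general. We prove vanishing block error for $\widetilde C_n$ and not for $C_n$. None of the results provides a low-complexity decoder.

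\section{Proof of the Main Results}\label{sec:proof}
\subsection{Preliminaries}
A BMS channel has an involution of its output alphabet that exchanges the two output laws. Applying it on the support of a word $e$ turns an output for the input $x$ into an output for $x+e$. We call this \emph{shifting by $e$}. We write sums over outputs; for continuous alphabets they are integrals with respect to a shift-invariant measure.

\begin{lemma}\label{lem:basic}
The following hold for linear codes on a BMS channel $W$.
\begin{itemize}
\item[(a)] If $C'\subseteq C$, then $\sH(C')\le\sH(C)\le\sH(C')+\dim C-\dim C'$. Moreover $\sI(C')\le\sI(C)$ and $\Pe(C')\le\Pe(C)$.
\item[(b)] $\sI(U+U')+\sI(U\cap U')\le\sI(U)+\sI(U')$.
\item[(c)] Let $C$ have length $N$ and bit error probability $p$. Let $W_\delta$ be $W$ with outputs erased with probability $\delta$, and let $h_2$ be the binary entropy function. Then $\sH(C;W)\le Nh_2(p)$ and $\sH(C;W_\delta)\ge2\delta I(W)Np$.
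\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (a), reveal the coset of $C'$ that contains the codeword, and shift.

For (b), let $X,X',X''$ be independent and uniform on $U$, $U'$ and $U\cap U'$. The difference $\sI(U)-\sI(U\cap U')$ is the information about $X$ in the output for $X+X''$. Shifting that output by $X'$ cannot increase this information, and it turns it into $\sI(U+U')-\sI(U')$.

The first bound in (c) follows from Fano's inequality and concavity. For the second, let $S$ be the erased set, and let $Y_{\sim j}$ denote all outputs except the $j$th. For each value of $S$,
\[
H(X|Y_{S^c})\ge I(X;Y_S|Y_{S^c})\ge\sum_{j\in S}I(X_j;Y_j|Y_{\sim j}).
\]
Mutual information is concave in the input law, so the $j$th term is at least $2I(W)$ times the error probability of estimating $X_j$ from $Y_{\sim j}$. Now average over $S$.
\end{IEEEproof}

We use Finner's inequality~\cite{Finner} in the following form. Let each of the nonnegative functions $F_j$ depend on some of a finite set of independent random variables. Let $\alpha_j\ge0$ be weights such that, for each variable, the functions that depend on it have total weight at most $1$. Then
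\begin{equation}\label{eq:finner}
\EE\prod_jF_j^{\alpha_j}\le\prod_j(\EE F_j)^{\alpha_j}.
\end{equation}

We call a set $\cS$ of coordinates an \emph{information set} of a linear code if no nonzero codeword vanishes on $\cS$; minimality is not required. The \emph{profile} of a random information set is the family of probabilities $r_q=\PP(q\in\cS)$.

Fix an ordering of the columns of $G$. Process the rows by nonincreasing score, and add rows already processed to the current row until its last nonzero position differs from all of theirs. This gives a basis $(h_v)_{v\in[\ell]}$ in which $v$ is the last nonzero position of $h_v$. Let $x_v$ be the score of the row that produced $h_v$. Then $K_1(s)=\spn\{h_v:x_v\ge s\}$ for all $s$. We call $x$ the \emph{pivot vector} of the ordering. Since $K_n(s)$ is the sum of the spaces $K_1(s_1)\otimes\dots\otimes K_1(s_n)$ with $\sum_is_i\ge s$, we have
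\begin{equation}\label{eq:hbasis}
K_n(s)=\spn\{h_q:\ x[q]\ge s\},\qquad h_q=h_{q_1}\otimes\dots\otimes h_{q_n}.
\end{equation}
Let $\mu\in\cB$ be the point that attains the minimum $V_0$.

\begin{lemma}\label{lem:pivot}
\begin{itemize}
\item[(a)] A pivot vector satisfies $x(T)\ge\Sigma(T)$ for all $T$. Equality holds if and only if $(x_v)_{v\in T}$ equals $A_T$ as a multiset, and it holds for the initial segments of the ordering.
\item[(b)] $\cB$ is the convex hull of the pivot vectors. For each $x\in\cB$, the sets with $x(T)=\Sigma(T)$ are closed under union and intersection.
\item[(c)] Every superlevel set $T=\{v:\mu_v\ge c\}$ satisfies $\mu(T)=\Sigma(T)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The set $\{v:x_v\ge s\}$ is an information set of $K_1(s)$. Hence $\dim K_1(s)_T\le\#\{v\in T:x_v\ge s\}$. For an initial segment there is equality, because the $h_v$ with $v\in T$ are supported in $T$. Integrating over $s$ gives (a).

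The function $T\mapsto\dim K_1(s)_T$ is supermodular, and hence so is $\Sigma$. By (a), the entries of a pivot vector are the increments of $\Sigma$ along the ordering. Edmonds' theorem~\cite{Edm} states that, for a supermodular $\Sigma$, these increment vectors are the vertices of $\cB$. The function $x(T)-\Sigma(T)$ is nonnegative and submodular, so its zeros are closed under union and intersection. This proves (b).

Part (c) is due to Fujishige~\cite{Fuj}; we recall the argument. If $\mu_u>\mu_v$, moving a little mass from $u$ to $v$ lowers the variance. The move must therefore leave $\cB$, so some set $T_{uv}$ with $\mu(T_{uv})=\Sigma(T_{uv})$ contains $u$ and not $v$. A proper superlevel set $T$ equals $\bigcup_{u\in T}\bigcap_{v\notin T}T_{uv}$, and (b) applies.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:RM}}
The idea is as follows. Decoding must fail if some set $S$ of coordinates supports a subcode of dimension well above $I(W)|S|$. Suppose that no set comes close to this. Then, whichever coordinates are still unknown, one of them can be guessed from the other outputs with a fixed advantage. By setting aside $O(\log n)$ digits we obtain many nearly independent guesses, which determine that coordinate. The same digits can then be used again for the next one. It remains to find the densest supports, and we do this with random information sets.

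With polar codes in view, we work throughout with products $P\otimes C(\cI)$, where $P$ is a nonzero linear code of length $M$. A codeword is then a family of blocks in $P$, indexed by $[\ell]^n$. Theorem~\ref{thm:RM} concerns the case $P=\F$.

Fix $1\le k<n$ and put $\Omega=[\ell]^{n-k}$. We write positions as $(z,q)\in[\ell]^k\times\Omega$. For $\cI\subseteq[\ell]^n$, let $\cI^+\subseteq\Omega$ consist of the words within Hamming distance $k$ of the last $n-k$ digits of some member of $\cI$. A \emph{section} is a map $\phi:\Omega\to[\ell]^k$ of the form
\[
\phi(q)=\Phi\bigl(f_1(q),\dots,f_k(q)\bigr),\qquad f_j(q)=\sum_{i}f_{j,i}(q_i)\in\F,
\]
where $\Phi:\F^k\to[\ell]^k$ and $f_{j,i}:[\ell]\to\F$ are arbitrary.

\begin{lemma}\label{lem:section}
If $X\in P\otimes C(\cI)$ and $\phi$ is a section, then $(X_{\phi(q),q})_{q\in\Omega}\in P\otimes C(\cI^+)$. For every position $(z,q)$ there is a random section with $\phi(q)=z$ such that $\PP(\phi(q')=z')\le2^{-k}$ for all $q'\ne q$ and all $z'$.
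\end{lemma}
\begin{IEEEproof}
For $(b',b'')\in\cI$, the restriction of $g_{b'}\otimes g_{b''}$ is the function $g_{b'}(\phi(q))\,g_{b''}(q)$. The first factor is a polynomial of degree at most $k$ in $f_1,\dots,f_k$. It is therefore a sum of functions that each depend on at most $k$ digits of $q$. Multiplying $g_{b''}$ by one of these functions alters only those $k$ tensor factors. Since $G$ is invertible, the product is a combination of rows whose indices agree with $b''$ in all other digits. This proves the first claim.

For the second, take $\Phi$ injective with $\Phi(0)=z$. Put $f_{j,i}(q_i)=0$, and let all other values $f_{j,i}(v)$ be independent uniform bits. For $q'\ne q$, the vector $(f_j(q'))_j$ is then uniform on $\F^k$.
\end{IEEEproof}

\begin{proposition}\label{prop:peel}
Let $\cI\subseteq[\ell]^n$ be arbitrary, and let $(r_q)_{q\in\Omega}$ be the profile of a random information set of $C(\cI^+)$. Let $0<\eta<1$ and $\pi=MN2^M\exp(-\eta^22^{k-1})$. Then $C=P\otimes C(\cI)$ satisfies
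\begin{equation}\label{eq:peelH}
\frac{\sH(C)}{MN}\le\frac1{|\Omega|}\sum_{q\in\Omega}\psi_P(r_q)+\eta+\pi+\frac1{MN}.
\end{equation}
If $\max_qr_q+\eta<\lambda_P$, then $\Pe(C)\le\pi$.
\end{proposition}
\begin{IEEEproof}
Put $C^+=P\otimes C(\cI^+)$. For a family $\bU=(U_q)_{q\in\Omega}$ of subcodes of $P$, define
\[
C_\bU=\{X\in C:\ X_{z,q}\in U_q\text{ for all }z,q\},\qquad C^+_\bU=\{X'\in C^+:\ X'_q\in U_q\text{ for all }q\}.
\]
By Lemma~\ref{lem:section}, restriction to a section maps $C_\bU$ into $C^+_\bU$. Constant maps are sections, so
\begin{equation}\label{eq:slices}
C_\bU\subseteq(C^+_\bU)^{\ell^k}.
\end{equation}
Replacing each $U_q$ by the projection of $C^+_\bU$ on block $q$ therefore changes neither code. We always make this replacement.

Let $X'$ be uniform on $C^+_\bU$, with output $Y'$. Then $X'_q$ is uniform on $U_q$. For fixed $q$, let $p_u$ be the law of $Y'_{\sim q}$ given $X'_q=u$. For $c\in U_q$, put
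\[
Z_q(c)=\sum_y\sqrt{p_u(y)\,p_{u+c}(y)}.
\]
By shifting, this does not depend on $u$. Both $p_u$ and $p_{u+c}$ are invariant under shifts by the words of $C^+_\bU$ that vanish at $q$, and these words act transitively on $\{x'\in C^+_\bU:x'_q=u\}$. Hence, for \emph{every} $x'$ in this set,
\begin{equation}\label{eq:every}
\EE\Bigl[\sqrt{p_{u+c}(Y'_{\sim q})/p_u(Y'_{\sim q})}\ \Big|\ X'=x'\Bigr]=Z_q(c).
\end{equation}

\emph{One decoding step.} Suppose that the transmitted word $X$ lies in $C_\bU$. Suppose also that, for some $q$, the space
\[
U'_q=\spn\{c\in U_q:\ Z_q(c)\ge1-\eta^2/2\}
\]
is smaller than $U_q$. Fix $z$, and let $w_\phi$ be the law of the random section through $(z,q)$ from Lemma~\ref{lem:section}. Put $Y^\phi=(Y_{\phi(q'),q'})_{q'\ne q}$, and estimate $X_{z,q}$ by a maximizer over $u\in U_q$ of
\[
L(u)=\sum_\phi w_\phi\ln p_u(Y^\phi).
\]
Condition on $X$ and let $u=X_{z,q}$. The output blocks are independent, and the sections that use any one of them have total probability at most $2^{-k}$. Markov's inequality, \eqref{eq:finner} with weights $2^kw_\phi$, and \eqref{eq:every} give
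\[
\PP\bigl(L(u+c)\ge L(u)\bigr)\le\EE\prod_\phi\Bigl(\sqrt{p_{u+c}(Y^\phi)/p_u(Y^\phi)}\Bigr)^{2^kw_\phi}\le Z_q(c)^{2^k}.
\]
We take a union bound over $c\in U_q\setminus U'_q$ and over $z$. Except with probability $\ell^k2^M\exp(-\eta^22^{k-1})$, the decoder learns every $X_{z,q}$ modulo $U'_q$. It then knows the coset of $X$ modulo $C_{\bU'}$, where $\bU'$ has $U'_q$ in place of $U_q$. After shifting by a fixed representative of that coset, it faces the same problem for $\bU'$.

\emph{Iteration.} Start from $U_q=P$ for all $q$, and repeat the step as long as possible. The sequence of families does not depend on the output. Each step lowers $\sum_q\dim U_q$, so there are at most $M|\Omega|$ steps. We bound the probability of a first error at each step by supplying the correct earlier cosets, which are functions of $X$ alone. It follows that, for the final family $\bU$, the coset of $X$ modulo $C_\bU$ is found with error probability at most $\pi$.

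\emph{The final family.} Each $U_q$ now has a basis of vectors $c$ with $Z_q(c)\ge1-\eta^2/2$. Let $B_j$ be the coordinates of $X'_q$ in this basis. They are independent uniform bits. The inequality $I^2+Z^2\le1$ for binary-input channels~\cite{Ari09} gives
\[
I(X'_q;Y'_{\sim q})\le\sum_jI(B_j;Y'_{\sim q}|B_{\sim j})\le\eta\dim U_q.
\]
By the chain rule,
\[
\sI(C^+_\bU)=\sum_qI(X'_q;Y'_q|Y'_{<q})\ge\sum_q\bigl(\sI(U_q)-\eta\dim U_q\bigr).
\]
For every information set $\cS$ of $C(\cI^+)$, a word of $C^+_\bU$ is determined by its blocks in $\cS$. Averaging over $\cS$ gives $\dim C^+_\bU\le\sum_qr_q\dim U_q$. Therefore
\begin{equation}\label{eq:final}
0\le\sH(C^+_\bU)\le\sum_q\bigl((r_q+\eta)\dim U_q-\sI(U_q)\bigr).
\end{equation}
If $\max_qr_q+\eta<\lambda_P$, every nonzero $U_q$ contributes a negative term. Then all $U_q$ are zero, and the coset found is $X$ itself. In general, Fano's inequality, \eqref{eq:slices} and Lemma~\ref{lem:basic}(a) give $\sH(C)\le1+\pi MN+\ell^k\sH(C^+_\bU)$. Together with \eqref{eq:final} this proves \eqref{eq:peelH}.
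\end{IEEEproof}

We next construct information sets of $K_n(s)$. Write $q_{<i}=(q_1,\dots,q_{i-1})$.

\begin{lemma}\label{lem:tree}
Choose a pivot vector $x^{w}$ for every word $w$ of length less than $n$, and put $S(q)=\sum_{i=1}^nx^{q_{<i}}_{q_i}$. Then $\{q\in[\ell]^n:S(q)\ge s\}$ is an information set of $K_n(s)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $n$. For $n=0$, the code is $\F$ if $s\le0$ and is zero otherwise, so the claim holds. For $n\ge1$, let $x$ and $(h_v)$ belong to the empty word. By \eqref{eq:hbasis}, a nonzero codeword has the form $\sum_vh_v\otimes c_v$ with $c_v\in K_{n-1}(s-x_v)$. Let $v$ be the last column in the ordering with $c_v\ne0$. The restriction of the codeword to $q_1=v$ is $c_v$. Apply the induction hypothesis to $c_v$, with the pivot vectors of the words that begin with $v$.
\end{IEEEproof}

Independent identically distributed pivot vectors control a typical coordinate. For $s_n$ as in \eqref{eq:sn}, put
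\[
\theta_q=Q\left(\frac{s_n-\mu[q]}{\sqrt{n(V-V_0)}}\right).
\]
For uniform $q\in[\ell]^n$, the central limit theorem shows that $\theta_q$ converges in distribution to $\Theta_R$. Since these variables lie in $[0,1]$, we have $\EE\psi(\theta_q)-\EE\psi(\Theta_R)\to0$ uniformly over $1$-Lipschitz functions $\psi$.

\begin{lemma}\label{lem:typical}
The codes $K_n(s_n)$ have random information sets with $N^{-1}\sum_q|r_q-\theta_q|\to0$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:pivot}(b) there is a random pivot vector $\xi$ with mean $\mu$. For a superlevel set $T$ of $\mu$ we have $\xi(T)\ge\Sigma(T)=\mu(T)$, so $\xi(T)=\mu(T)$ almost surely. Thus $\xi-\mu$ sums to zero on each level set of $\mu$, and is orthogonal to $\mu$ and to the constants. It follows that $\ell^{-1}\sum_v\EE(\xi_v-\mu_v)^2=V-V_0$.

Use independent copies of $\xi$ in Lemma~\ref{lem:tree}. For fixed $q$, the variable $S(q)$ is a sum of independent bounded terms and has mean $\mu[q]$. For all but a vanishing fraction of the $q$, its variance is $n(V-V_0)+o(n)$. If $V_0<V$, the Berry--Esseen theorem gives the claim. If $V_0=V$, then $\xi=\mu$ and $r_q=\theta_q$.
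\end{IEEEproof}

Block decoding requires control of every coordinate. For this we let the pivot vectors react to the digits read so far.

\begin{lemma}\label{lem:max}
If $R<R^*(\lambda)$, the codes $K_n(s_n)$ have random information sets with $\limsup_n\max_qr_q<\lambda$.
\end{lemma}
\begin{IEEEproof}
By hypothesis the pair is balanced, and $t>\sqrt{V_T}\,Q^{-1}(\lambda)$ for all tight $T$. Subtract $E$ from all scores, so that $E=0$ and $0\in\cB$. Let $\nu$ be a law on pivot vectors with mean $0$, and put $\sigma_v^2=\EE_\nu\xi_v^2$. For tight $T$, the variable $\xi(T)$ is nonnegative with mean zero. By Lemma~\ref{lem:pivot}(a), $(\xi_v)_{v\in T}$ equals $A_T$ almost surely, so
\begin{equation}\label{eq:VT}
\frac1{|T|}\sum_{v\in T}\sigma_v^2=V_T.
\end{equation}

Let $\cK\subseteq\mathbb{R}^\ell$ be the convex cone generated by the indicators $1_T$ of the tight sets and by $-1_{[\ell]}$. A nonempty superlevel set of a vector in $\cK$ is a union of intersections of tight sets, and is therefore tight. Hence every probability vector $\tau\in\cK$ is a convex combination of the vectors $1_T/|T|$ with $T$ tight. By \eqref{eq:VT},
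\begin{equation}\label{eq:J}
\sum_v\tau_v\sigma_v^2\in J:=\Bigl[\min_{T\text{ tight}}V_T,\ \max_{T\text{ tight}}V_T\Bigr].
\end{equation}

Let $\Pi$ be the Euclidean projection on $\cK$, and define
\[
F(y)=\sqrt{n+\dist(y,\cK)^2},\qquad\text{so that}\qquad\nabla F(y)=\frac{y-\Pi y}{F(y)}.
\]
The gradient has norm at most $1$. It is $n^{-1/2}$-Lipschitz, being the composition of the $1$-Lipschitz map $y\mapsto y-\Pi y$ with $u\mapsto u/\sqrt{n+\|u\|^2}$. It lies in the polar cone of $\cK$, so its sum over a tight set is at most $0$ and its total sum is $0$. Every nonempty set that is not tight has $\Sigma(T)<0$. Hence there is a constant $\gamma>0$, depending only on $(G,a)$, such that $-\gamma\nabla F(y)\in\cB$ for all $y$. Let $\nu_y$ be a law on pivot vectors with this mean.

Fix a small $\epsilon>0$. For a word $w$, let $y(w)\in\mathbb{R}^\ell$ count the occurrences of each letter. In Lemma~\ref{lem:tree}, draw the vectors $x^w$ independently from $(1-\epsilon)\nu+\epsilon\nu_{y(w)}$. For fixed $q$, the variable $S(q)$ is again a sum of independent bounded terms. For a unit coordinate vector $e_v$, the Lipschitz bound gives $F(y+e_v)-F(y)\le\partial_vF(y)+1/(2\sqrt n)$. Summing along $q$, and using $F(0)=\sqrt n$, we obtain
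\begin{align*}
\EE S(q)&=-\epsilon\gamma\sum_i\partial_{q_i}F(y(q_{<i}))\le\epsilon\gamma\Bigl(\tfrac32\sqrt n-F(y(q))\Bigr)\le\tfrac12\epsilon\gamma\sqrt n,\\
\operatorname{Var}S(q)&=\sum_vy_v(q)\sigma_v^2+O(\epsilon n).
\end{align*}
The implied constant depends only on the scores.

If $\dist(y(q),\cK)\ge n^{3/4}$, the mean is at most $-\epsilon\gamma n^{3/4}/2$ for large $n$. Chebyshev's inequality then gives $r_q\to0$, uniformly over such $q$.

Consider any sequence of the remaining words. Along a subsequence, $y(q)/n$ converges to a probability vector in $\cK$ and $\operatorname{Var}S(q)/n$ converges to some $\omega\ge0$. By \eqref{eq:J}, $\omega$ is within $O(\epsilon)$ of $J$. By continuity, we can fix $\lambda'<\lambda$ and $\epsilon$ in advance so that $t-\epsilon\gamma>\sqrt\omega\,Q^{-1}(\lambda')$ for all such $\omega$. Along the subsequence, the central limit theorem (or Chebyshev's inequality if $\omega=0$) gives
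\[
\limsup r_q\le\PP\bigl(\sqrt\omega\,\Gamma\ge t-\epsilon\gamma\bigr)\le\lambda'.
\]
Since the sequence was arbitrary, the lemma follows.
\end{IEEEproof}

We now combine these bounds and show that they are tight.

\begin{proposition}\label{prop:product}
Let $K_n=K_n(s_n)$ have rate tending to $R\in(0,1)$. Let $P=P^{(n)}$ be nonzero linear codes whose lengths satisfy $\log M=o(\sqrt n)$, and let $\lambda\in(0,1)$.
\begin{itemize}
\item[(a)] $\sH(P\otimes K_n)/(MN)-\EE\psi_P(\Theta_R)\to0$.
\item[(b)] If $\liminf\lambda_P\ge\lambda$ and $R<R^*(\lambda)$, then $\Pe(P\otimes K_n)\to0$.
\item[(c)] If $\limsup\lambda_P\le\lambda$ and $R>R^*(\lambda)$, then $\Pe(P\otimes K_n)\to1$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Apply Proposition~\ref{prop:peel} with $k=\lceil\log M+3\log n\rceil$ and $\eta=n^{-1/2}$. Then $\pi\le MN2^Me^{-Mn^2/2}\to0$. For $\cI=\{b:a[b]\ge s_n\}$ we have
\[
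C(\cI^+)\subseteq K_{n-k}\bigl(s_n-3k\max_i|a_i|\bigr).
\]
Since $k=o(\sqrt n)$, the rate of the code on the right also tends to $R$. Lemma~\ref{lem:max} now gives (b), and Lemma~\ref{lem:typical} gives the upper bound in (a).

\emph{Lower bound in (a).} For each $r$, choose a maximizer $U(r)$ of $\Delta_r(U)=r\dim U-\sI(U)$. These spaces are nested. Indeed, let $r<r'$, $U=U(r)$ and $U'=U(r')$. By Lemma~\ref{lem:basic}(b),
\[
0\ge\Delta_{r'}(U+U')-\Delta_{r'}(U')\ge\Delta_{r'}(U)-\Delta_{r'}(U\cap U')\ge(r'-r)\bigl(\dim U-\dim(U\cap U')\bigr),
\]
so $U\subseteq U'$.

Order the columns by nonincreasing $\mu_v$, and let $x$ and $(h_v)$ belong to this ordering. Then $h_q$ is supported on positions $q'$ with $\mu[q']\ge\mu[q]$, and hence with $\theta_{q'}\ge\theta_q$. By \eqref{eq:hbasis} and the nesting,
\[
C'=\bigoplus_{q:\,x[q]\ge s_n}U(\theta_q)\otimes h_q\ \subseteq\ (P\otimes K_n)\cap\prod_qU(\theta_q).
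\]
Lemma~\ref{lem:basic}(a) gives $\sH(P\otimes K_n)\ge\dim C'-\sum_q\sI(U(\theta_q))$.

To count $\dim C'$, take $q$ uniform and condition on $(\mu_{q_i})_{i\le n}$, which determines $\theta_q$. By Lemma~\ref{lem:pivot}(a) and (c), $x$ and $\mu$ have the same sum on each level set of $\mu$. So $x[q]$ is conditionally a sum of independent bounded terms with mean $\mu[q]$. Its conditional variance, divided by $n$, tends to $V-V_0$ in probability. As in Lemma~\ref{lem:typical}, the conditional probability of $x[q]\ge s_n$ differs from $\theta_q$ by $o(1)$ on average. Hence $\dim C'=\sum_q\theta_q\dim U(\theta_q)+o(MN)$, and
\[
\sH(P\otimes K_n)\ge M\sum_q\psi_P(\theta_q)-o(MN).
\]

\emph{Part (c).} There is a set $T$ with $E_T>E$, or else a tight set with $t<\sqrt{V_T}\,Q^{-1}(\lambda)$. Put $j=\lfloor\log n\rfloor$ and $S=[\ell]^j\times T^{n-j}$, so that $|S|\to\infty$. Use an ordering that begins with $T$. Then $(x_v)_{v\in T}$ equals $A_T$, and $h_q$ is supported in $S$ for every $q\in S$. By \eqref{eq:hbasis}, the ratio $\dim(K_n)_S/|S|$ is at least the fraction of $q\in S$ with $x[q]\ge s_n$. This fraction tends to $1$ in the first case and to $Q(t/\sqrt{V_T})$ in the second. Both limits exceed $\lambda$.

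Let $U\subseteq P$ attain $\lambda_P$, and put $d=\dim U$. For some fixed $\delta>0$ and all large $n$, the subcode $U\otimes(K_n)_S$ has dimension at least $|S|(\sI(U)+2\delta d)$. It is a code for $|S|$ uses of the channel with input alphabet $U$. Let $\imath$ be the information density of one use, relative to the uniform input. Its law does not depend on the input, and its mean is $\sI(U)$. Also $\imath\le d$ and $\PP(\imath\le-y)\le2^{-y}$, so $\EE\imath^2\le6d^2$. Let $\imath_1,\dots,\imath_{|S|}$ be independent copies. The standard strong converse bound and Chebyshev's inequality show that the probability of correct decoding is at most
\[
\PP\Bigl(\sum_i\imath_i\ge|S|(\sI(U)+\delta d)\Bigr)+2^{-\delta d|S|}\le\frac6{\delta^2|S|}+2^{-\delta|S|}\to0.
\]
Lemma~\ref{lem:basic}(a) completes the proof.
\end{IEEEproof}

For $P=\F$ we have $\psi_P(r)=\max\{r-I(W),0\}$ and $\lambda_P=I(W)$. This proves parts 1 and 2 of Theorem~\ref{thm:RM}.

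For part 3, we first note that $K_n(s)$ has minimum distance at least $\ell^s$. Write a nonzero codeword as $\sum_ig_i\otimes c_i$ with $c_i\in K_{n-1}(s-a_i)$, and take the least $i$ with $c_i\ne0$. Each nonzero position of $c_i$ contributes weight at least $D_i$, so the claim follows by induction. Since $R^*$ is continuous, part 2 applies to a binary symmetric channel (BSC) of capacity slightly below $I(W)$. Lemma~\ref{lem:TZ} in the Appendix then gives the inequality.

If the $D_i$ are nondecreasing, replace each $g_i$ by a lightest word of $g_i+\spn\{g_{i+1},\dots,g_{\ell-1}\}$. This changes none of the codes $K_n(s)$, and it gives row $b$ the weight $\ell^{a[b]}$. Some $b$ has $s_n\le a[b]\le s_n+1$, so the minimum distance $d_{\min}$ is at most $\ell^{s_n+1}$. The bound $\Pe\ge Z(W)^{2d_{\min}}/4$ from~\cite{HMTU} gives the reverse inequality. This completes the proof of Theorem~\ref{thm:RM}.

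\begin{IEEEproof}[Proof of Corollary~\ref{cor:cap}]
If $V_0=0$, then $\Theta_R=R$. If $V_0>0$, then $\Theta_R$ gives positive probability to every neighborhood of $1$. The statements on bit error follow from Proposition~\ref{prop:product}(a), applied to $W$ and to $W_\delta$ with small $\delta$, and from Lemma~\ref{lem:basic}(c). For a strongly balanced pair, $R^*(\lambda)=\lambda$. If a tight set has $V_T\ne V$, then $R^*(\lambda)<\lambda$ for all $\lambda$ on one side of $1/2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:polar}}
Put $\rho=R/I(W_0)$.

\emph{Part 1.} Write $K_{n-m}=K_{n-m}(s)$, where $s=nE+\sqrt{nV}\,Q^{-1}(\rho)+o(\sqrt n)$. Every BMS channel $W'$ satisfies $Z(W'^{\,i})\le2^\ell Z(W')^{D_i}$~\cite{KSU}. Iterating this as in~\cite{HMTU}, we find for every index $b=(b',b'')$ of $\widetilde C_n$ and all large $n$ that
\[
-\log Z(W_0^b)\ge\ell^{a[b'']}\bigl(-\log Z(W_0^{b'})-\ell n\bigr)\ge\ell^s(n^2-\ell n)\ge\ell^s.
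\]
So the row set of $\widetilde C_n$, which has size $(R+o(1))N$, lies in $\{b:Z(W_0^b)\le2^{-\ell^s}\}$. By Theorem~\ref{thm:HMTU}, the latter set also has size $(R+o(1))N$. It contains the row set of $C_n$ or is contained in it. Hence the two row sets differ in $o(N)$ indices, and Lemma~\ref{lem:basic}(a) gives $\sH(C_n)=\sH(\widetilde C_n)+o(N)$.

The convergence of $\psi_{P_m}$ rests on two observations. First, adding one row to $P$ changes $M\psi_P$ by at most $1$, by Lemma~\ref{lem:basic}(a). Second, $\psi_{P^L}=\psi_P$ for the direct sum $P^L$ of $L$ copies of $P$. The inequality $\psi_{P^L}\ge\psi_P$ is clear. For the converse, given $U\subseteq P^L$, let $U_i$ consist of the $i$th blocks of those words of $U$ whose earlier blocks vanish. Then $\dim U=\sum_i\dim U_i$ and
\[
\sI(U)\ge\sum_iI(X_i;Y_i|X_{<i})=\sum_i\sI(U_i).
\]

For an infinite sequence of uniform digits, $Z(W_0^{b_1\dots b_m})$ converges almost surely, and the limit is $0$ with probability $I(W_0)$~\cite{KSU}. The rate of $P_m$ also tends to $I(W_0)$. Hence the indicator that $b_1\dots b_m$ is a row of $P_m$ converges in probability. For $m'\ge m$, the codes $P_{m'}$ and $P_m\otimes\F^{\ell^{m'-m}}$ therefore differ in a fraction of rows that tends to $0$ as $m\to\infty$, uniformly in $m'$. By the two observations, $\psi_{P_m}$ converges uniformly. Proposition~\ref{prop:product}(a) now gives the formula.

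\emph{Part 2.} The function $\Psi$ is continuous, nonnegative and nondecreasing, and $\Theta_\rho$ gives positive probability to every neighborhood of $1$. So the limit vanishes exactly when $\Psi(1)=0$. Taking $U=P_m$ in \eqref{eq:psi} gives
\[
\Psi(1)\ge I(W_0)-I(W),\qquad\limsup_m\lambda_{P_m}\le I(W)/I(W_0).
\]
The remaining claims follow from Lemma~\ref{lem:basic}(c) and Proposition~\ref{prop:product}(c).

\emph{Part 3.} The chain rule and the inequality $1-I\le Z$ give $\sH(P_m;W_0)\le\ell^m2^{-\ell^{\beta m}}\to0$. By Lemma~\ref{lem:basic}(a), $\sI(U;W_0)\ge(1-o(1))\dim U$ uniformly over all subcodes $U\subseteq P_m$.

In case (ii), put $W'=W$. In case (i), add erasures to $W$ to obtain a channel $W'$ with $R<I(W')\le I(W_0)/(2\ln2)$. In both cases, Lemma~\ref{lem:compare} in the Appendix gives
\[
\sI(U;W)\ge\sI(U;W')\ge\frac{I(W')}{I(W_0)}\,\sI(U;W_0).
\]
Hence $\liminf_m\lambda_{P_m}>\rho$ and $\Psi(\rho)=0$. For a balanced kernel $\Theta_\rho=\rho$, so $\sH(C_n;W)=o(N)$. The hypotheses also hold for $W_\delta$ with small $\delta$, so the bit error probability vanishes by Lemma~\ref{lem:basic}(c). For a strongly balanced kernel $R^*(\lambda)=\lambda$, and Proposition~\ref{prop:product}(b) applies to $\widetilde C_n$. This completes the proof of Theorem~\ref{thm:polar}.

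\section{Selection of Kernels and Rows}\label{sec:select}
We first work out the criterion for small kernels, which we list by their rows. In each of them the row weights equal the partial distances. We use the scores $\log D_i$; rescaling the scores does not affect the criterion.

The kernel $(1000,0100,0011,1110)$ has partial distances $(1,1,2,3)$, and no transitive group of column permutations preserves its codes $K_1(s)$. A proper set of columns supports at most one nonzero word in the span of the last two rows. So $2^{E_T}\le3^{1/3}<6^{1/4}=2^E$ for every proper $T$. The heaviest rows of its Kronecker powers therefore achieve capacity on all BMS channels under block-MAP decoding.

The kernels $(1000,0010,1100,0011)$ and $(0001,1000,1100,0110)$ both have partial distances $(1,1,2,2)$. The first is strongly balanced, since its tight sets are unions of the supports of its last two rows. In the second, the first three columns have $E_T=2/3>1/2=E$. Thus the two kernels fall on opposite sides of Theorem~\ref{thm:polar}.

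The kernel $(10000,10001,11000,10100,11110)$ has scores $(0,1,1,1,2)$, so $E=1$ and $V=2/5$. It is balanced, and its only proper tight set consists of the first four columns. For this set $A_T=\{0,1,1,2\}$ and $V_T=1/2$. The block threshold is $I(W)$ for $I(W)\ge1/2$, and $Q(\sqrt{5/4}\,Q^{-1}(I(W)))$ otherwise. At $I(W)=0.1$ it is about $0.076$, although the bit threshold is $0.1$ and the minimum distance is a power of $N$.

Two broad classes of kernels always pass the test.

\begin{corollary}\label{cor:classes}
The pair $(G,a)$ is strongly balanced in each of the following cases.
\begin{itemize}
\item[(a)] $G$ is polarizing, has partial-distance scores, and its exponent is at least that of every smaller kernel.
\item[(b)] A transitive group of column permutations preserves all the codes $K_1(s)$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
In case (a), $K_1(s)$ has minimum distance at least $\ell^s$. So $E_T\le0<E$ for $|T|=1$. For $2\le|T|<\ell$, take an ordering that begins with $T$, and list the vectors $h_v$, $v\in T$, by nondecreasing score. They form a $|T|\times|T|$ kernel whose partial distances are at least $\ell^{x_v}$. Hence $E_T\log\ell\le E\log|T|<E\log\ell$, and only $[\ell]$ is tight.

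In case (b), the group preserves $\Sigma$, so it permutes the pivot vectors. A random image $\xi$ of one pivot vector has every coordinate distributed like a uniformly chosen score. Its mean is constant and lies in $\cB$, so the pair is balanced. The argument for \eqref{eq:VT} gives $V_T=V$ for tight $T$.
\end{IEEEproof}

Case (b) includes the Berman codes and their duals~\cite{NK}, for which the only nontrivial code $K_1(s)$ is the even-weight code or the repetition code.

Finally, Proposition~\ref{prop:peel} applies to row sets that are not defined by a single score threshold. The BiD codes~\cite{BiD} use the kernel $(111,110,101)$ and select the rows in which the number of factors other than $111$ lies in an interval. The set $\cI^+$ is contained in a set of the same kind whose interval is wider by $O(k)$, so the rate changes by $O(k/\sqrt n)$. These codes are transitive, so a random translate of a minimal information set has a constant profile equal to the rate. Taking $k=\lceil3\log n\rceil$ and $\eta=n^{-1/2}$, we conclude that BiD codes achieve capacity on all BMS channels under block-MAP decoding. For the sequences in~\cite{BiD} with distance exponent at least $\log6/\log27$, Lemma~\ref{lem:TZ} gives $\Pe\le2^{-N^{0.543}}$ for large $N$ at every rate below capacity.

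\appendix
Both lemmas below are consequences of known results. They use the following comparison~\cite[Ch.~7]{Sas}: for any distribution of an input word, among all BMS channels of a given capacity the mutual information is largest on the BEC and smallest on the BSC.

\begin{lemma}\label{lem:TZ}
Consider linear codes of length $N\to\infty$ and minimum distance $d$, with $d/\log N\to\infty$. Suppose that their block error probability tends to $0$ on a BSC of capacity in $(0,I(W))$. Then there is $c>0$ such that their block error probability on $W$ is eventually at most $e^{-cd}$.
\end{lemma}
\begin{IEEEproof}
We may assume $I(W)<1$. The theorem of Tillich and Z\'emor~\cite{TZ} implies the following. For $0<p<p'<1/2$ there is $c'>0$ such that a linear code with block error probability at most $1/4$ on BSC$(p')$ has block error probability at most $e^{-c'd}$ on BSC$(p)$. Choose $p$ so that BSC$(p)$ has capacity $I(W)$. By the comparison above and Fano's inequality, each of the codes $C$ eventually satisfies
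\[
\Pe(C;W)\le\sH(C;W)\le\sH(C;\mathrm{BSC}(p))\le h_2(e^{-c'd})+Ne^{-c'd}.
\]
The claim follows because $d/\log N\to\infty$.
\end{IEEEproof}

The next lemma is a form of the bound of Erez, Ordentlich and Shamai~\cite{EOS}. We include the short proof.

\begin{lemma}\label{lem:compare}
Let $W'$ and $W_0$ be BMS channels with $I(W_0)>0$. Suppose that $W'$ is obtained from $W_0$ by independent erasures, or that $I(W')\le I(W_0)/(2\ln2)$. Then every linear code $U$ satisfies
\[
\sI(U;W')\ge\frac{I(W')}{I(W_0)}\,\sI(U;W_0).
\]
\end{lemma}
\begin{IEEEproof}
Let $X$ be uniform on $U$ and let $Y'$ be the output of $W'$. Let $Y$ be a conditionally independent output of $W_0$ in the first case, and of the BEC of capacity $I(W_0)$ in the second.

In both cases the channel to $Y$ is less noisy than $W'$. In the first case this holds by degradation. In the second, write $W'$ as a mixture of BSCs with crossover probabilities $(1-\vartheta)/2$. Each of them contracts mutual information by the factor $\vartheta^2$~\cite{AG}. By Pinsker's inequality, $\EE\vartheta^2\le2\ln2\,I(W')\le I(W_0)$, whereas the BEC multiplies mutual information by exactly $I(W_0)$.

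The less noisy order extends to product channels, by replacing one coordinate at a time. Hence $I(Y'_i;Y'_{<i})\le I(Y'_i;Y_{<i})$, and so
\[
I(X_i;Y'_i|Y'_{<i})\ge I(X_i;Y'_i|Y_{<i})=\frac{I(W')}{I(W_0)}\,I(X_i;Y_i|Y_{<i}).
\]
The equality is immediate in the first case. In the second case it holds because, given the BEC outputs $Y_{<i}$, the bit $X_i$ is either determined or uniform. Sum over $i$ and use $I(X;Y)\ge\sI(U;W_0)$.
\end{IEEEproof}

\end{document}
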